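# Trace reconstruction from summary statistics: when more traces hurt

Claude

*Autonomous unpublished manuscript*

**Abstract**

A *trace* of a binary string is what remains after each bit is deleted independently with a fixed probability $\delta\in(0,1)$. We study the reconstruction of a uniformly random string of length $n$ from a summary of $m$ traces: the table that records, for each position and each word of length $w$, how many traces show that word at that position.

Our primary result is that this problem is not monotone in $m$. There are constants $c,C>0$, depending on $\delta$, such that the following holds for $w\le c\log n$. The table determines the string with high probability when $\exp(C\sqrt{\log n})\le m\le 2^{cw}$, but every algorithm succeeds with probability $O(\min(m,n)^{-c})$ when $2^{Cw}\le m\le\exp(c(n/4^w)^{1/3})$. In the first range reconstruction succeeds although exponentially many strings have expected tables within $L_1$ distance $\exp(-n^{\Omega(1)})$ of the true one. We also consider algorithms that receive the expected table with arbitrary errors of inverse polynomial size. For them, width $(\frac12-\eta)\log_2 n$ is insufficient for every $\delta$, and width $(\frac12+\eta)\log_2 n$ is sufficient when $\delta$ is small in terms of $\eta$.

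## 1 Introduction

Let $X=x_1\dots x_n$ be a uniformly random binary string, and let $Y^1,\dots,Y^m$ be independent *traces* of it, each formed by deleting every bit independently with a known constant probability $\delta$. Holenstein, Mitzenmacher, Panigrahy and Wieder [10] recovered $X$ from polynomially many traces for small $\delta$ by searching each trace for *anchors* of $100\log n$ bits. They then asked whether individual traces have to be examined at all, or whether a position-by-position summary is enough. They found two strings whose expected summaries are superpolynomially close in $L_1$ distance. They cautioned that this does not exclude other uses of the sampled summary, and they left a statistical lower bound open.

We consider this question for summaries of any width $w$. Pad the traces with blanks, and call a position in a trace a *column*. The *table* records, for each column $j\le n$ and each word $u$ of length $w$, the number of traces in which $u$ starts at column $j$. The summary of [10] is obtained from the case $w=1$. Our primary result is that additional traces can make the table useless. For $w\le c\log n$ the situation is as follows.

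| Number of traces | Can $X$ be recovered from the table? | Source |
|---|---|---|
| $\exp(C\sqrt{\log n})\le m\le 2^{cw}$ | yes, with probability $1-o(1)$ | Theorem 2.1 |
| $2^{Cw}\le m\le \exp(c(n/4^w)^{1/3})$ | only with probability $O(\min(m,n)^{-c})$ | Theorem 3.3 |
| $m\ge\exp(Cn^{1/3})$ | yes, with probability $1-o(1)$ | [8, 13] |

This holds for every $\delta\in(0,1)$, with no restriction on running time. The first range is nonempty once $w$ exceeds a large multiple of $\sqrt{\log n}$. For example, at width $\log^{2/3}n$ the table of $n^{o(1)}$ traces can determine $X$, while the table of $n$ traces, or of $\exp(n^{0.33})$ traces, does not.

We also study $L_1$ distance itself. When $(n/4^w)^{1/3}\ge C\log n$, almost every $X$ has exponentially many competitors whose expected tables, normalized by $m$, are within $\exp(-c(n/4^w)^{1/3})$ of its own (Theorem 3.2). So the caution in [10] was justified. In the example above, $L_1$ distance suggests that $\exp(n^{1/3-o(1)})$ traces are needed, and yet $n^{o(1)}$ suffice.

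Finally, if $\delta$ is small in terms of $\eta$, the exponent $(n/4^w)^{1/3}$ is correct up to a factor $n^\eta$ and an additive $O(\log n)$ (Theorem 4.1). For algorithms that must tolerate inverse polynomial errors in the expected table, the critical width therefore tends to $\frac12\log_2n$ as $\delta\to0$.

### 1.1 Background and previous work

Random strings were first treated by Batu, Kannan, Khanna and McGregor [1]. After [10], Peres and Zhai [15] showed that $\exp(O(\sqrt{\log n}))$ traces suffice for $\delta<1/2$. This was improved and extended to all $\delta$ in [9, 18]. For worst case strings, a quasipolynomial upper bound [3] and a superpolynomial lower bound [14] have recently appeared. All of these results allow access to whole traces.

For width one, De, O'Donnell and Servedio [8] and Nazarov and Peres [13] proved that the minimum $L_1$ distance between the expected summaries of distinct strings is $\exp(-\Theta(n^{1/3}))$. Wider statistics were studied by Mazooji and Shomorony [12], by Cheng, Grigorescu, Li, Sudan and Zhu [7], and by Chen, De, Lee and Servedio [5].

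The last of these is closest to our work. Its *local statistical queries* return linear functions of the expected table with adversarial errors. For random strings, [5] shows that errors must be at most about $w/\sqrt n$, and that width $O(\log n)$ suffices with inverse polynomial errors. Theorem 3.2 strengthens the first bound to $\exp(-n^{\Omega(1)})$ for $w\le(\frac12-\eta)\log_2n$. The superpolynomial bounds in [5, 7, 8, 13] are for specially chosen strings, and they concern expected statistics. Theorem 3.3 concerns a random string and the table that is actually observed.

**Notation.** Logarithms are base 2, $p=1-\delta$, and $X(a:b)=x_a\dots x_{b-1}$. Constants may depend on $\delta$, and $n$ is large. We write $d_{TV}$ for total variation distance. The *source* of a column in a trace is the index of the bit of $X$ that lands there. As in [10], $P(i,j)=\binom{i-1}{j-1}p^j\delta^{i-j}$ is the probability that column $j$ has source $i$. For a sequence $g$ we put $(Mg)_j=\sum_iP(i,j)g_i$. We have $\sum_{i\ge1}P(i,j)=1$ and

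$$\sum_jP(i,j)\zeta^{j-1}=p(\delta+p\zeta)^{i-1}.\tag{1}$$

The *expected table* is $\alpha_X(j,u)=\Pr[Y(j:j+w)=u\mid X]$. Fewer than $2^{w+1}$ words $u$ can occur.

## 2 A subpolynomial trace algorithm from summary data

### 2.1 Intuition

When $m$ is much smaller than $2^w$, most words in a column belong to a single trace. Overlapping words in consecutive columns can then be chained together, and the table reveals long pieces of individual traces. The chain breaks when two traces happen to agree, so we cannot expect to obtain whole traces. However, an algorithm based on anchors needs only a short piece of each trace at a time.

**Theorem 2.1.** *For every $\delta\in(0,1)$ there are $c,C>0$ such that if $w\le\log n$ and $\exp(C\sqrt{\log n})\le m\le2^{cw}$, then a uniformly random $X$ can be recovered from the table with probability $1-o(1)$.*

### 2.2 Anchors for any deletion probability

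We follow the scheme of [10, 15, 9], which aligns the traces at an anchor and then examines the mean of the bits after it. Say that $y$ *matches* $x\in\{0,1\}^\ell$ if the trace of $x$ equals $y$ with probability at least $2^{\kappa\ell-|y|}$, where $\kappa>0$ is a constant. A match is nonempty and has length at most $\ell$. For fixed $x$, a uniform string of any given length matches with probability at most $2^{-\kappa\ell}$.

**Lemma 2.2.** *There are constants $b,\kappa>0$ such that if $b$ divides $\ell$ and $x\in\{0,1\}^\ell$ is uniform, then the trace of $x$ matches $x$ with probability $1-2^{-\Omega(\ell)}$.*

*Proof.* First let $x$ be uniform of length $b$, with trace $y$. Put $\iota(x,y)=|y|+\log\Pr[y\mid x]$. Since $y$ is uniform given its length, $\mathbb E\iota=I(x;y)-H(|y|)\ge I(x;y)-\log(b+1)$. We claim that this is positive for some $b$. The claim follows from the much stronger result of [11], but it has a short proof by block sums, as used in [9].

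Take $b=k^3$, write the bits as $\pm1$, and cut $x$ into $k$ pieces of length $k^2$. Let $A$ be the sum of the $i$th piece, and let $A'$ be the sum of $y$ over the columns in $(p(i-1)k^2,pik^2]$. The column of a retained bit has standard deviation $O(k^{3/2})$, so $\mathbb E[AA']=(p-o(1))k^2$. If the piece and $y$ are instead made independent, then $AA'$ has mean zero. Under both laws its second moment is $O(k^4)$. By Cauchy–Schwarz the two laws have distance $\Omega(1)$, so by Pinsker's inequality $y$ carries $\Omega(1)$ bits about the piece. The pieces are independent, and hence $I(x;y)=\Omega(k)$. This proves the claim.

Fix such a $b$ and set $\kappa=\mathbb E\iota/(2b)$. For a string of length $\ell$, the value of $\iota$ is at least the sum of its values on the $\ell/b$ blocks and their traces. These values are bounded and independent, so Hoeffding's inequality applies. □

The next lemma is a version of the shifted mean estimates in [15, 9].

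**Lemma 2.3.** *Let $\ell$ be large. Let $\pi_s\ge0$ be weights on the integers $s\ge0$ in $(h-\ell,h]$, with total between $1/2$ and $1$. Put*

$$F_j(X)=\sum_s\pi_s\sum_iP(i,j)x_{s+i},$$

*where $x_i=0$ for $i>n$. If $X$ and $X'$ first differ at position $h+1$, then $|F_j(X)-F_j(X')|\ge e^{-O(\sqrt\ell)}$ for some $j\le\ell^2$.*

*Proof.* Let $f(z)=\sum_{i\ge0}(x_{h+1+i}-x'_{h+1+i})z^i$. With $z=\delta+p\zeta$, equation (1) gives

$$\sum_j(F_j(X)-F_j(X'))\zeta^{j-1}=p\Big(\sum_s\pi_sz^{h-s}\Big)f(z).$$

By [2, Theorem 5.1], a polynomial with coefficients in $[-1,1]$ and constant term $\pm1$ has modulus at least $e^{-O(1/\theta)}$ somewhere on $[1-\theta,1]$. Apply this to $f((1-\theta)z)$ with $\theta=\ell^{-1/2}$. We obtain $z\in[(1-\theta)^2,1-\theta]$ at which the right side has modulus at least $e^{-O(\sqrt\ell)}$. There $0\le\zeta\le1-\theta$, so the terms with $j>\ell^2$ contribute at most $\sqrt\ell\,e^{-\ell^{3/2}}$. □

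### 2.3 Reading the table

Two traces *collide* at column $j$ if the words of length $w-1$ starting there are equal and contain no blank. We assume the hypotheses of Theorem 2.1, with $c$ small and $C$ large. In particular $w\ge\sqrt{\log n}$ and $m\le n$. Set $\epsilon=m^{-1/3}$.

**Lemma 2.4.** *Let $L=O(\log^2n)$. Call a trace* lost *for $h$ if it collides with another trace at one of its columns whose source is within $L$ of $h$. With probability $1-o(1)$, at most $2\epsilon m$ traces are lost for each $h$.*

*Proof.* Call a string *spread* if no word of $w-1$ bits starts more than $w\lceil\log n\rceil$ times in an interval of $\lceil2^{w/2}\rceil$ columns. Averaged over $X$, a trace is uniform given its length. For a fixed word, interval and residue class modulo $w$, the probability of $\lceil\log n\rceil$ occurrences is at most $(\lceil2^{w/2}\rceil2^{1-w})^{\log n}=n^{-\Omega(w)}$. So all traces are spread with probability $1-o(1)$.

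Let $k=\lfloor(w-2)/2\rfloor$, and group the $2k$ bits after $x_a$ into consecutive pairs. Fewer than $k/4$ pairs are unequal with probability at most $e^{-k/8}$. We may therefore fix an $X$ for which this happens for no $a\le e^{k/16}$.

Fix a spread string $Y'$ and any $a$. We claim that a fresh trace collides with $Y'$ at a column with source $a$ with probability $2^{-\Omega(w)}$. Given that $x_a$ is retained, its column and the word starting there are independent.

- If $a\le e^{k/16}$, fix the column. Each unequal pair with exactly one retained bit contributes a fair coin to the word. Any given word thus has probability at most $(1-\delta p)^{k/4}$.
- If $a>e^{k/16}$, fix the word. The law of the column is unimodal with maximum $O(a^{-1/2})$. It therefore hits an occurrence of the word in $Y'$ with probability $O(w\log n\,(2^{-w/2}+a^{-1/2}))$.

Now expose the traces in order. The conditional probability that a trace is lost for $h$ because of an earlier spread trace is at most $m(2L+1)2^{-\Omega(w)}\le\epsilon/2$, since $c$ is small. By Azuma's inequality, this happens to more than $\epsilon m$ traces with probability $e^{-\Omega(\epsilon^2m)}\le n^{-2}$. Exposing the traces in reverse order handles losses caused by later traces. A union bound over $h$ finishes the proof. □

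*Proof of Theorem 2.1.* Let $\ell$ be a multiple of $b$ that is a large constant times $\log n$. Suppose that $x_1,\dots,x_h$ are known. We will define weights $\pi_s$ that depend only on this prefix, and estimate $F_j(X)$ within $3\epsilon$ for all $j\le\ell^2$. For large $C$ the gap in Lemma 2.3 exceeds $6\epsilon$. Any extension of the prefix that is consistent with the estimates then has the correct bit $x_{h+1}$.

If $h<\ell$, take $\pi_0=1$. The fraction of ones in column $j$ is the required estimate, by Hoeffding's inequality.

If $h\ge\ell$, the anchor is $X(h-\ell+1:h+1)$. In a trace, let $\tau$ be the first column at which a substring matching the anchor ends, and let $\sigma$ be its source. Call the trace *regular* if the image of the anchor is a match and every matching substring contains a bit from the anchor. Given the deletions, a substring without such a bit is uniform and independent of the anchor. So a trace is irregular with probability at most $2^{-\Omega(\ell)}+n^22^{-\kappa\ell}\le n^{-3}$. With probability $1-o(1)$, for every $h$, all $m$ traces are regular and $\Pr[\text{regular}\mid X]\ge1/2$.

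In a regular trace we have $h-\ell<\sigma\le h$, and all matches end in $[\tau,\tau+2\ell]$. For $h-\ell<s\le h$ put $\pi_s=\Pr[\sigma=s\mid X]$. The event $\sigma=s$ depends only on the known prefix and on the deletions up to position $s$. Hence

$$F_j(X)=\Pr[h-\ell<\sigma\le h,\ Y_{\tau+j}=1\mid X].$$

By Hoeffding's inequality, with probability $1-o(1)$ the fraction of traces with $Y_{\tau+j}=1$ is within $\epsilon$ of $F_j(X)$, for all $h$ and all $j\le\ell^2$.

It remains to approximate this fraction from the table. For each column $\tau'$, take the $m$ words in column $\max(1,\tau'-3\ell)$, with multiplicity, and extend each one until it reaches column $\tau'+\ell^2$. To extend by one symbol, look at the last $w-1$ symbols obtained. If they contain a blank, the next symbol is a blank. Otherwise, look up the words in the next column that begin with these symbols. If exactly one trace has such a word, it is the same trace, and we read its next symbol. If several do, we discard the piece.

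Over all $\tau'$, count the surviving pieces in which a match ends at $\tau'$, no match ends in the preceding $2\ell$ columns, and column $\tau'+j$ holds a one. A regular trace can be counted only for $\tau'=\tau$. It is counted correctly unless it has a collision within $\ell^2$ columns of $\tau$. For a suitable $L=O(\ell^2)$, with probability $1-o(1)$ every trace retains more than $\ell^2$ bits out of any $L/2$ consecutive ones. A miscounted trace is then lost for $h$, so by Lemma 2.4 the additional error is at most $2\epsilon$. □

## 3 Lower bounds for summary trace data

### 3.1 $L_1$ distance for random $X$

The map $M$ blurs its input, so its values have short descriptions. Pigeonhole arguments of this kind are used for worst case strings in [2, 7].

**Lemma 3.1.** *Let $\lambda\ge\ln(2J)$. The vectors $((Mg)_j)_{j\le J}$ with $g\in[-1,1]^{\mathbb N}$ can be partitioned into $\exp(O(\sqrt J\lambda^{3/2}))$ classes of $L_\infty$ diameter at most $e^{-\lambda}$.*

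*Proof.* If $\lambda\ge J$, round each entry. Otherwise let $\epsilon=e^{-C\lambda}$ for a large constant $C$. There is a power of two $L=O(J)$ with $\sum_{i>L}P(i,j)\le\epsilon$ for all $j\le J$. Record $g_1$ within $\epsilon$, and split the remaining indices $i\le L$ into dyadic intervals $(K/2,K]$.

The contribution of one interval to $Mg$ is supported on $[1,K]$. By (1), its discrete Fourier coefficient at frequency $2\pi k/K$, for $|k|\le K/2$, has modulus at most

$$K\,|\delta+pe^{2\pi\mathrm ik/K}|^{K/2}\le Ke^{-\Omega(k^2/K)}.$$

This is below $\epsilon$ unless $|k|=O(\sqrt{K\lambda})$. Record the remaining coefficients within $\epsilon$, using $O(\lambda)$ bits each. In total we use $O(\sqrt J\lambda^{3/2})$ bits, and they determine each entry within $O(\epsilon\log(2L))\le e^{-\lambda}/2$. □

**Theorem 3.2.** *For every $\delta\in(0,1)$ there is $c>0$ such that the following holds whenever $\lambda=c(n/4^w)^{1/3}\ge\ln(2n)$. The strings of length $n$ can be partitioned into at most $2^{n/2}$ classes, within each of which $\|\alpha_X-\alpha_{X'}\|_1\le e^{-\lambda}$.*

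*Proof.* If $u$ is not all blank, then $\alpha_X(\cdot,u)=Mg$, where $g_i$ is the probability that $u$ starts at the column of $x_i$, given that $x_i$ is retained. The all-blank entry is determined by the others. Apply Lemma 3.1 to each $u$, with $J=n$ and $4\lambda$ in place of $\lambda$. The $L_1$ diameter is at most $n2^{w+2}e^{-4\lambda}\le e^{-\lambda}$. The number of classes is $\exp(O(2^w\sqrt n\lambda^{3/2}))=\exp(O(c^{3/2}n))$. □

Thus all but a $2^{-n/4}$ fraction of the strings lie in classes of size at least $2^{n/4}$. An adversary who may introduce an $L_1$ error of $e^{-\lambda}$ can present the same table for a whole class, and then any algorithm succeeds with probability at most $2^{-n/2}$. For $w\le(\frac12-\eta)\log n$ we have $\lambda\ge cn^{2\eta/3}$.

### 3.2 Beyond $L_1$ distance

By Theorem 2.1, the conclusion of Theorem 3.2 does not carry over to the sampled table in general. We now show that reconstruction does fail once there are enough traces to hide one another.

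**Theorem 3.3.** *For every $\delta\in(0,1)$ there are $c,C>0$ such that if $1\le w\le c\log n$ and*

$$2^{Cw}\le m\le\exp\big(c(n/4^w)^{1/3}\big),$$

*then any algorithm given the table recovers a uniformly random $X$ with probability $O(\min(m,n)^{-c})$.*

The number of traces may be far smaller than the dimension of the table, so we cannot use a central limit theorem for the whole table. We work instead with short blocks of columns. In a block the counts are nearly Gaussian. Their covariance hardly depends on $X$, because different traces read different parts of $X$ there. Their mean has a short description by Lemma 3.1. So a block of $B$ columns carries $o(B)$ bits about $X$. Set

$$\nu=\min(m,n),\qquad B=\lceil\nu^{1/1000}\rceil,\qquad\beta=2\delta p^{2w-1}4^{-w},\qquad\lambda=\ln(4mn).$$

By the choice of $c$ and $C$, we may assume that $\nu$ exceeds any given constant and that $2^w\le1/\beta\le B^{1/10}$. We may also assume that $2^w\sqrt n\lambda^{3/2}$ is at most any given constant times $n$.

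For the rest of this section, extend $X$ to an infinite uniform string and extend the traces accordingly. The algorithm still sees the table of the finite traces and must find the first $n$ bits. Let $\mathcal J$ consist of $\lceil n/B\rceil$ consecutive blocks of $B$ columns, starting at column $\lceil\sqrt n\rceil$. For $j\in\mathcal J$ and $T\subseteq\{0,\dots,w-1\}$ with $0\in T$, define from the infinite traces

$$V(j,T)=\#\{t:\ Y^t_{j+i}=1\text{ for all }i\in T\}.$$

Let $e_{j,T}$ be the corresponding unit vectors. We first show that the law of $V$ is nearly invariant under a shift by $e_{j,T}$.

Fix $j$ and $b\in\{0,1\}^{w-1}$. A trace has a *$(j,b)$-switch* if the $2w$ bits of $X$ after the source of column $j-w$ are $0^{w-1}\,01\,b$, and all of them are retained except exactly one of the two middle bits. Averaged over $X$, this has probability $\beta$.

**Lemma 3.4.** *Condition on $X$, and possibly also on the sources of some column $j_0\le j-w$ in all traces. If for each $b$ the expected number of $(j,b)$-switches is at least $\mu$, then $d_{TV}(V,V+e_{j,T})\le2^w/\sqrt\mu$ for every $T$.*

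*Proof.* In a switch, the two choices of the deleted bit are equally likely, and the resulting traces differ only in column $j$. The preceding $w-1$ columns hold zeros. Changing column $j$ from 0 to 1 therefore adds $f_b=\sum_{0\in T\subseteq T_b}e_{j,T}$ to $V$, where $T_b=\{0\}\cup\{i:b_i=1\}$.

Condition on everything except these choices, and let $K$ be the number of switches. Then $V$ is a constant plus $\mathrm{Bin}(K,\frac12)f_b$, so $d_{TV}(V,V+f_b)\le\mathbb E(K+1)^{-1/2}$. Since $K$ is a sum of independent indicators,

$$\mathbb E\frac1{K+1}=\int_0^1\mathbb E[s^K]\,ds\le\int_0^1e^{-\mu(1-s)}ds\le\frac1\mu.$$

Hence $d_{TV}(V,V+f_b)\le\mu^{-1/2}$. By Möbius inversion, $e_{j,T}$ is a signed sum of at most $2^w$ vectors $f_b$. □

Next we remove the leading and trailing digits of the counts, which matters when $m$ is very large. Let $g_T(a)$ be the probability, given $X$ and that $x_a$ is retained, that the word starting at its column has ones on $T$. Then $\mathbb E[V(\cdot,T)\mid X]=m\,Mg_T$. Let $Z$ list the classes of the vectors $Mg_T$ in Lemma 3.1, with $J=2n$. Thus $Z$ is a function of $X$, takes at most $2^{n/4}$ values, and determines every coordinate of $\mathbb E[V\mid X]$ within 1. Define, coordinatewise,

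$$\tilde V=\lfloor V/Q\rfloor\bmod\nu^{10},\qquad Q=\max(1,\lfloor\sqrt m/n^3\rfloor).$$

**Lemma 3.5.** *Any algorithm succeeds with probability at most $\frac2nI(X;\tilde V\mid Z)+O(1/n)$.*

*Proof.* We first generate from $(Z,\tilde V)$ a vector $V'$ such that $(X,V')$ is within distance $O(1/n)$ of $(X,V)$. If $Q=1$, then $m<\nu^{10}$ and $\tilde V=V$.

Suppose $Q>1$, so that $\nu=n$. Except with exponentially small probability, all coordinates of $V$ are within $n\sqrt m$ of their means given $X$. In that case $Z$ and $\tilde V$ determine $\lfloor V/Q\rfloor$. Let $V'$ be uniform in the corresponding cube of side $Q$. Averaging a law over segments of $Q$ points in direction $e$ moves it by at most $Q$ times its distance from its shift by $e$. These averaging operators are contractions. So, given $X$, resampling within the cube moves the law of $V$ by at most

$$Q\sum_{j,T}d_{TV}(V,V+e_{j,T}).\tag2$$

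With probability $1-O(1/n)$, every word of $2w$ bits starts in every interval of length $n^{1/4}$ among the first $3n/p$ positions of $X$. For $j\in\mathcal J$, the source of column $j-w$ is negative binomial with variance $\Theta(j)$. By the local limit theorem, it takes each value within $n^{1/4}$ of its mean with probability $\Omega(n^{-1/2})$. Every switch thus has probability at least $1/n$ given $X$. By Lemma 3.4, (2) is at most $Qn4^w\sqrt{n/m}\le1/n$, as required.

Next, with probability $1-O(1/n)$ all finite traces have length within $\sqrt{n\lambda}$ of $pn$. Then $V$ determines, by inclusion–exclusion, the columns of the table between $\sqrt n$ and $pn-\sqrt{n\lambda}-w$. The columns after $pn+\sqrt{n\lambda}$ are blank. The other columns can be filled in $\exp(O(2^w\sqrt n\lambda^{3/2}))\le2^{n/4}$ ways.

Let the algorithm be deterministic, without loss of generality, with success probability $s$. Run it on all completions of $V'$. This produces from $(Z,\tilde V)$ a list of at most $2^{n/4}$ strings, which contains $x_1\dots x_n$ with probability $s-O(1/n)$. If $\tilde V$ were independent of $X$ given $Z$, the list would contain it with probability at most $2^{n/4}2^{n/4}2^{-n}$, as one sees by summing over the values of $Z$. The relative entropy between these two experiments is $I(X;\tilde V\mid Z)$. By data processing it is at least $(s-O(1/n))n/2-1$. □

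### 3.3 The information in a block

We need the following comparison, which is proved in Appendix A. Using invariance under shifts to strengthen a central limit theorem is a standard idea; see for instance [17].

**Lemma 3.6.** *Let $K\ge1$ and $m^{-1/2}\le\epsilon\le1$. Let each of $U,U'$ be a sum of $m$ independent random vectors in $\{0,1\}^d$. Suppose that a shift by any coordinate unit vector moves either law by at most $K/\sqrt m$ in total variation. Suppose also that, entrywise, their means differ by $O(\epsilon\sqrt m)$ and their covariance matrices differ by $O(\epsilon m)$. Then $d_{TV}(U,U')=O(d^3K\epsilon^{1/4})$.*

Consider the block that starts at column $j_0$. Its *core* consists of the columns $j_0+w,\dots,j_0+B-w$. Let $U$ and $\tilde U$ be the restrictions of $V$ and $\tilde V$ to the core. They have dimension $d\le B^{1.1}$. Let $R=(R^1,\dots,R^m)$ be the sources of column $j_0$ in the $m$ traces.

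**Lemma 3.7.** $H(\tilde U\mid Z)-H(\tilde U\mid X,R)\le B^{0.7}$.

*Proof.* Given $(X,R)$, the vector $U$ is a sum of $m$ independent vectors in $\{0,1\}^d$. The law of the $t$th one is a fixed function of $X^t=X(R^t+1:\infty)$.

Let $\phi(X^t)$ be an entry of its covariance matrix, or the conditional probability of a given switch in the core. Up to an error $O(e^{-B})$, $\phi$ depends only on the first $L=O(B)$ bits of its argument. Given $R$, each $X^t$ is uniform, and two such prefixes are independent unless $|R^t-R^{t'}|<L$. For $t\ne t'$ the latter event has probability $O(L/\sqrt{j_0})$. Therefore

$$\operatorname{Var}\Big(\frac1m\sum_t\phi(X^t)\Big)=O\big(m^{-1}+Bn^{-1/4}+e^{-B}\big)\le\nu^{-1/5}.\tag3$$

For the mean, put $G_T(i)=\sum_t\big(g_T(R^t+i)-\mathbb E[g_T(R^t+i)\mid X]\big)$. Then

$$\mathbb E[U(j,T)\mid X,R]=\mathbb E[U(j,T)\mid X]+(MG_T)_{j-j_0}.\tag4$$

Let $G'_T$ be $G_T$ with its entries clipped to $[-\nu\sqrt m,\nu\sqrt m]$. Since $\mathbb E\,G_T(i)^2\le m$, we have $\mathbb E|G_T(i)-G'_T(i)|\le\sqrt m/\nu$.

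Set $\epsilon=\nu^{-1/20}$. Call $(X,R)$ *good* if the following hold.

1. Each entry of $\operatorname{Cov}(U\mid X,R)$ is within $\epsilon m$ of its average over $(X,R)$.
2. Each switch in the core has conditional expected count at least $\beta m/2$.
3. Replacing $G_T$ by $G'_T$ changes each coordinate of (4) by at most $\epsilon\sqrt m$.

By (3) and the inequalities of Chebyshev and Markov, $(X,R)$ is bad with probability at most

$$d^2\nu^{-1/5}\epsilon^{-2}+4d\,\nu^{-1/5}\beta^{-2}+d/(\nu\epsilon)\le B^{-5}.$$

For a bad pair let $\Theta$ be a special symbol. For a good pair let $\Theta$ list the classes of the vectors $MG'_T/(\nu\sqrt m)$ in Lemma 3.1, with $J=B$ and diameter $\nu^{-2}$. Then $H(\Theta)=O(2^w\sqrt B\log^{3/2}\nu)$.

Take two good pairs with the same $Z$ and $\Theta$. By (4) and item 3, their conditional means differ by $O(\epsilon\sqrt m)$. By item 1, their covariances differ by at most $2\epsilon m$. By item 2 and Lemma 3.4, the shift hypothesis of Lemma 3.6 holds with $K=2^w\sqrt{2/\beta}\le B$. So the two conditional laws of $U$, and hence those of $\tilde U$, have distance $O(B^{4.3}\nu^{-1/80})\le B^{-5}$.

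It follows that for a good pair, the law of $\tilde U$ given $(X,R)$ is within $B^{-5}$ of its law given $(Z,\Theta)$. Now $\tilde U$ takes at most $\nu^{10d}\le2^{B^2}$ values, so by Fano's inequality the two entropies differ by at most $1+B^{-3}$. Bad pairs contribute at most $B^{-3}$. Thus

$$H(\tilde U\mid Z)\le H(\Theta)+H(\tilde U\mid Z,\Theta)\le H(\Theta)+H(\tilde U\mid X,R)+2,$$

and $H(\Theta)+2\le B^{0.7}$. □

*Proof of Theorem 3.3.* Index the blocks by $i$. Given $X$ and $R_i$, the core $\tilde U_i$ is independent of the earlier cores, since those depend only on earlier columns. Hence $H(\tilde U_i\mid X,\tilde U_{<i})\ge H(\tilde U_i\mid X,R_i)$, and the chain rule gives

$$I\big(X;(\tilde U_i)_i\mid Z\big)\le\sum_i\big(H(\tilde U_i\mid Z)-H(\tilde U_i\mid X,R_i)\big)\le\lceil n/B\rceil B^{0.7}.$$

In each block, the coordinates of $\tilde V$ outside the core have entropy at most $20w2^w\log\nu\le B^{0.7}$. So $I(X;\tilde V\mid Z)=O(nB^{-0.3})$, and Lemma 3.5 bounds the success probability by $O(B^{-0.3})$. □

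## 4 A nearly matching bound for small $\delta$

**Theorem 4.1.** *For every $\eta\in(0,1)$ there are $\gamma,C>0$ such that the following holds for constant $\delta\le\gamma$ and $w\le\log n$. With probability $1-o(1)$ over $X$, every $X'\ne X$ satisfies*

$$\|\alpha_X-\alpha_{X'}\|_1\ge n^{-C}\exp\big(-n^\eta(n/4^w)^{1/3}\big).$$

For such $\delta$, minimizing $L_1$ distance as proposed in [10] recovers $X$ from $n^{O(1)}\exp(2n^\eta(n/4^w)^{1/3})$ traces. This nearly meets the upper end of the range in Theorem 3.3. For $w\ge(\frac12+2\eta)\log n$ the distance is at least inverse polynomial.

The idea is that a word of length about $w$ occurs sparsely in $X$, and a sparse set can be recovered from a heavily blurred copy. Chase [4] exploited sparsity in this way for worst case strings. Like him, we use Robson's lemma [16]. Call a word of length $k$ *aperiodic* if it has no period at most $k/2$. The lemma says that of two words differing only in their last bit, at least one is aperiodic.

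In our setting $X'$ need not be sparse, so we test against a function that is nonnegative to the right of the first difference. It is constructed in Appendix B from Chebyshev polynomials, in the spirit of [10, Section 3].

**Lemma 4.2.** *Let $K$ be constant, let $\log^2n\le S\le n$, and put $\Gamma=(n/S^2)^{1/3}$. Given a sign and at most $K$ integers $t_i\in[1,n]$, there is a real trigonometric polynomial $W$ of period $8n$ and degree $D$ with the following properties, where the constants depend only on $K$.*

1. *$W(0)=\pm1$ has the given sign, and $W(t_i)=0$ for all $i$.*
2. *$0\le W(t)\le n^{O(1)}$ for $1\le t\le n$, and $W(t)\le n^{-2}$ for $2S\le t\le n$.*
3. *$|W(t)|\le n^{O(1)}e^{|t|/2}$ for $-n\le t<0$.*
4. *$D^2/n=O(1+\Gamma\log^2n)$ and $\sup|W|\le n^{O(1)}e^{O(\Gamma\log n)}$.*

*Proof of Theorem 4.1.* If $w<\eta\log n$, the bound $\exp(-O(n^{1/3}))$ of [8, 13] for width one is enough. Otherwise set

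$$g_0=\lceil\tfrac\eta4\log n\rceil,\qquad k=w-g_0,\qquad S=2^kn^{-\eta/4},\qquad r=\lceil12/\eta\rceil.$$

The probability that some word of length $k$ has $r$ disjoint occurrences starting in an interval of length $2S$ is at most $n2^k(3S2^{-k})^r=O(1/n)$. Occurrences of an aperiodic word are more than $k/2$ apart. So we may assume that no aperiodic word starts more than $K=2r$ times in such an interval of $X$.

Let $X'$ first differ from $X$ at position $h+1$. If $h<k$, apply Lemma 2.3 with $\pi_0=1$ and $\ell=\lceil\log n\rceil$. Otherwise let $a_0=h-k+2$. Of the two words of length $k$ that start at $a_0$ in $X$ and in $X'$, let $u$ be an aperiodic one.

We isolate the occurrences of $u$ by truncating an inversion formula of [6, 12]. Let $E_X(a,G)\le2^{k+G}$ count the occurrences of $u$ as a subsequence of $X$ with first index $a$ and last index $a+k-1+G$. Let $c_g(j)$ be the expectation of the corresponding count $E_Y(j,g)$ in a trace $Y$. Then

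$$c_g(j)=p^{k-1}\sum_aP(a,j)\sum_G\binom Ggp^g\delta^{G-g}E_X(a,G).$$

Consequently $p^{1-k}\sum_{g\le g_0}(-\delta/p)^gc_g=Ms_X$, where

$$s_X(a)=\sum_G\Big(\delta^G\sum_{g\le g_0}(-1)^g\binom Gg\Big)E_X(a,G).$$

The coefficient in parentheses is 1 for $G=0$, vanishes for $1\le G\le g_0$, and has modulus at most $(2\delta)^G$ in general. Let $v=s_{X'}-s_X$. For $g\le g_0$, the value $c_g(j)$ is a combination of the entries $\alpha_X(j,\cdot)$ with coefficients at most $2^w$. Hence, for $\delta\le1/2$,

$$\|Mv\|_1\le n^3\|\alpha_X-\alpha_{X'}\|_1.\tag5$$

Put $\rho=2^k\sum_{G>g_0}(4e\delta)^G$. By choosing $\gamma$ small, we can make $\rho$ smaller than any prescribed power of $1/n$. For $t\ge0$, the value $v(a_0+t)$ is within $\rho$ of

$$\mathbf 1[u\text{ starts at }a_0+t\text{ in }X']-\mathbf 1[u\text{ starts at }a_0+t\text{ in }X].$$

For $t<0$, only terms with $G\ge|t|$ can differ, so $|v(a_0+t)|\le\rho e^{-|t|}$.

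The displayed difference is $\pm1$ at $t=0$. Apply Lemma 4.2 with this sign, taking for $t_i$ the values $1\le t\le2S$ for which $u$ starts at $a_0+t$ in $X$. Later occurrences in $X'$ contribute nonnegatively, so

$$\sum_tW(t)v(a_0+t)\ge1-n\cdot n^{-2}-\rho\,n^{O(1)}\ge\tfrac12.$$

The exponent $O(1)$ depends only on $\eta$, so a suitable $\gamma$ exists.

On the other hand, use (1) with $\zeta=(e^{\mathrm i\theta}-\delta)/p$, as in [8, 13]. Since $1\le|\zeta|^2\le1+2\theta^2$, we get $|\sum_av(a)e^{\mathrm i\theta a}|\le2e^{n\theta^2}\|Mv\|_1$. The frequencies of $W$ satisfy $|\theta|\le D/n$. Therefore

$$\tfrac12\le2(2D+1)\sup|W|\;e^{D^2/n}\|Mv\|_1\le n^{O(1)}e^{O(\Gamma\log^2n)}\|Mv\|_1.$$

Since $\Gamma\le2n^{\eta/3}(n/4^w)^{1/3}$, the theorem follows from (5). □

## 5 Conclusion

For widths between a large multiple of $\sqrt{\log n}$ and a small multiple of $\log n$, reconstruction of a random string from the table is possible, then impossible, and then possible again as the number of traces grows. We have located the first transition at $m=2^{\Theta(w)}$, and its exact exponent remains open. Our statistical lower bound needs $w\le c\log n$, while the $L_1$ bound reaches almost $\frac12\log n$. We do not know whether the fluctuations of the table help in between when $m$ is a large polynomial. It would also be interesting to prove Theorem 4.1 for every $\delta<1$.

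## A Proof of Lemma 3.6

Fix $A\subseteq\mathbb Z^d$ and let $h=\epsilon^{1/4}\sqrt m$. Let $\xi\in\mathbb R^d$ have independent coordinates, each a sum of four independent uniform variables on $[0,h]$. Define $f(x)=\Pr[\lfloor x+\xi\rfloor\in A]$. The partial derivatives of $f$ of order $r\le3$ are bounded by $(2/h)^r$. For integer $x$ we have $\lfloor x+\xi\rfloor=x+\lfloor\xi\rfloor$, so the shift hypothesis gives

$$|\mathbb Ef(U)-\Pr[U\in A]|\le4dhK/\sqrt m=4dK\epsilon^{1/4}.$$

Following Lindeberg, replace the summands of $U$ one at a time by Gaussian vectors with the same mean and covariance. By Taylor's theorem, each replacement changes $\mathbb Ef$ by $O(d^3/h^3)$. The total change is $O(d^3m^{-1/2}\epsilon^{-3/4})=O(d^3\epsilon^{1/4})$. The same two estimates hold for $U'$.

Finally, interpolate linearly between the means and covariances of the two resulting Gaussians. Write $\Delta\mu$ and $\Delta\Sigma$ for their differences. Along this path the derivative of $\mathbb Ef$ is

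$$\sum_i\Delta\mu_i\,\mathbb E\,\partial_if+\frac12\sum_{i,j}\Delta\Sigma_{ij}\,\mathbb E\,\partial_i\partial_jf=O\big(d\epsilon^{3/4}+d^2\epsilon^{1/2}\big).$$

Adding the errors proves the lemma. □

## B Proof of Lemma 4.2

Let $y(t)=\frac{4n}\pi\sin\frac{\pi t}{4n}$. Then $|y(t)|\le\min(|t|,2n)$, and $y(t)\ge0.9t$ for $0\le t\le n$. A polynomial of degree $D$ in $y$ is a trigonometric polynomial of period $8n$ and degree $D$.

Let $q(y)=\prod_i(1-y/y(t_i))^2$, multiplied by $2y-1$ if the required sign is negative. Then $q(0)=\pm1$ as required, $q(y(t))\ge0$ for $1\le t\le n$, and $|q|\le(5n)^{2K+1}$ on $[-2n,2n]$. Choose $\Lambda=O(\log n)$ with $4e^{-2\Lambda}(5n)^{2K+1}\le n^{-2}$, and set

$$A=S\max(1,\Gamma^2)\le n,\qquad x_0=\frac{SA}{8n^2},\qquad r=\lceil\Lambda/\sqrt{x_0}\rceil.$$

With $T_r$ the Chebyshev polynomial of the first kind, define

$$\Phi(y)=\frac{T_r\big(1+(S-y)(y+A)/(8n^2)\big)}{T_r(1+x_0)},\qquad W(t)=q(y(t))\,\Phi(y(t))^2.$$

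We use the standard bounds $|T_r|\le1$ on $[-1,1]$ and $\frac12e^{r\sqrt x}\le T_r(1+x)\le e^{r\sqrt{2x}}$ for $0\le x\le1$. The denominator of $\Phi$ is at least $e^\Lambda/2\ge1$, and $r\sqrt{2x_0}\le3\Lambda$. For $|y|\le2n$ there are three cases.

- If $y\ge S$ or $y\le-A$, the argument of the numerator lies in $[-1,1]$, so $|\Phi(y)|\le2e^{-\Lambda}$.
- If $0\le y\le S$, then $(S-y)(y+A)\le SA$ because $A\ge S$. So $|\Phi(y)|\le1$.
- If $-A\le y\le0$, then $(S-y)(y+A)\le(S+|y|)A$, so $|\Phi(y)|\le\exp(3\Lambda\sqrt{1+|y|/S})$.

Since $\Phi(0)=1$, item 1 holds, and the first two cases give item 2. As $S\ge12\Lambda$ for large $n$, the bound in the third case is at most $e^{3\Lambda+|y|/4}$, which gives item 3. That bound is also at most $e^{3\Lambda(2+\Gamma)}$, which gives the estimate for $\sup|W|$. Finally, $D\le4r+2K+1$ and $r^2/n\le32\Lambda^2n/(SA)\le32\Lambda^2\Gamma$. This completes item 4. □
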